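\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amsthm,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}

\title{Smoothed Adjusted Winner: Pure Equilibria Converge to the Nash Bargaining Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjusted Winner divides goods between two parties according to the values they declare. When the parties are strategic, it is unclear who gets what: pure Nash equilibria may not exist, and approximate equilibria reach every envy-free and Pareto optimal pair of utilities.

We show that smoothing the procedure gives a single prediction, the \emph{Nash bargaining solution} with the equal split as disagreement point. Suppose that near-ties are shared according to a smooth, positive, log-concave density of sufficiently small scale. Then for any two distinct positive valuations the game has exactly one pure Nash equilibrium, and its utilities converge to the Nash solution as the scale vanishes. Existence and convergence extend to regularized egalitarian arbitration between two players over any compact convex set of outcomes, given linear utilities, an interior disagreement outcome, mutual gains, and no common favorite. The same limit arises if a small risk of breakdown is added to the classical procedure. In that version, myopic players who know only their own valuations get close to it by taking turns. The limit attains at least $(5+\sqrt5)/8\approx 0.905$ of the optimal social welfare, and this is tight.
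\end{abstract}

\section{Introduction}

In the \emph{Adjusted Winner} procedure of Brams and Taylor~\cite{BT}, two parties distribute points over a set of divisible items. A mediator then computes an allocation that is equitable, envy-free, and Pareto optimal for the declared points. The procedure is meant for disputes such as divorces, in which the parties know each other well and can profit from lying. Nalebuff~\cite{Nalebuff} asked how they would actually play, and what they would end up with.

Aziz, Br\^anzei, Filos-Ratsikas, and Frederiksen~\cite{ABFF} gave a partial answer. They showed that pure equilibria can fail to exist, and that existence is restored if one player breaks the ties. The equilibria are then envy-free and Pareto optimal, with at least $3/4$ of the truthful welfare. Earlier, Sobel~\cite{Sobel} and K{\i}br{\i}s~\cite{Kibris} had related the equilibria of manipulated bargaining rules to constrained competitive allocations. These results leave open how the gains from dividing the items well are shared, which is the matter in dispute. As we recall in Section~\ref{sec:char}, either player may receive all of them.

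Nash~\cite{Nash53} met a similar multiplicity in his demand game, and resolved it by smoothing the game. Carlsson~\cite{Carlsson} and Van Essen~\cite{VanEssen} obtained related selections from errors in the bids. We borrow this idea. In those models each player names one number, and the rules of Nash's game refer to the true set of feasible utilities. In Adjusted Winner each player declares a whole valuation to a mediator who knows nothing, so the play must also determine which allocations are efficient.

\subsection{Contributions}

We show that Adjusted Winner, once slightly smoothed, leads strategic players to the Nash bargaining solution~\cite{Nash50}. The procedure equalizes the declared gains over the equal split, but in the limit its pure equilibria maximize the \emph{product} of the true gains.

Our first smoothing is a tie-breaking rule that shares each nearly tied item between the players. For distinct valuations and a small enough scale of smoothing, the game has exactly one pure equilibrium (Theorem~\ref{thm:smooth}). As the scale vanishes, the utilities converge to the Nash solution, and both reports converge to the same explicit average of the true valuations. The limit is the same for every smooth, positive, log-concave smoothing density. With unequal entitlements it is the weighted Nash solution with the weights \emph{reversed}: a party entitled to $90\%$ of the goods has bargaining weight $10\%$.

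For example, let Alice value two items at $(0.9,0.1)$ and Bob at $(0.5,0.5)$. The envy-free and Pareto optimal allocations give Bob the second item, and give Alice between $5/9$ and all of the first. Honest reports give her $5/7$ of it, and maximizing the product of the utilities gives her all of it. In the limit equilibrium both players declare $(9/14,5/14)$, and she receives $7/9$.

Existence and convergence are not special to fair division. We prove them for regularized versions of Kalai's egalitarian and proportional solutions~\cite{Kalai}, for two players with linear utilities on a compact convex set (Theorem~\ref{thm:general}). We assume that the disagreement outcome is interior, that mutual gains are possible, and that no outcome is best for both. This gives a continuous one-shot mechanism, in which each player reports only her own utility function, that approximately implements the Nash solution in pure equilibria. By comparison, exact Nash implementation of efficient symmetric bargaining solutions is impossible in general~\cite{Vartiainen}. The known ways around this include multi-stage games~\cite{Howard}, announcements of the entire preference profile~\cite{AbreuSen}, and accepting multiple equilibrium outcomes~\cite{BS}.

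Our second smoothing, for equal entitlements, is closer to Nash's own. The classical procedure is run unchanged, but its result may be replaced by the equal split when the declared gains are tiny. Pure equilibria again exist for small scales, and their utilities have the same limit (Theorems~\ref{thm:break} and~\ref{thm:dyn}). Here the players need not know each other's valuations: a myopic process of alternating replies brings them close to the limit from any starting point.

Finally, with equal entitlements the limit has at least $(5+\sqrt5)/8\approx0.905$ of the \emph{optimal} welfare (Theorem~\ref{thm:welfare}). This is a better guarantee than honest play gives, since the truthful outcome can fall to $8/9$. Table~\ref{tab} summarizes the results. We make no claim about mixed equilibria.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||c|c|c|}
\hline
\emph{Procedure} & \emph{Pure equilibria} & \emph{Limit utilities} & \emph{Worst welfare / optimum}\\
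\hline\hline
Classical & may not exist~\cite{ABFF} & any envy-free efficient pair$^{(*)}$ & as low as $3/4\,^{(*)}$\\
\hline
Smooth tie-breaking & exactly one & Nash solution & $(5+\sqrt5)/8$\\
\hline
Risk of breakdown & exist & Nash solution & $(5+\sqrt5)/8$\\
\hline
\end{tabular}
\caption{Adjusted Winner with distinct valuations, equal entitlements, and vanishing smoothing. The entries $(*)$ refer to $\epsilon$-Nash equilibria as $\epsilon\to0$.}
\label{tab}
\end{table}

\section{Background}\label{sec:back}

Alice and Bob share $m$ divisible items. Let $\Delta$ be the set of vectors in $\mathbb R^m$ whose coordinates are positive and sum to $1$. The true valuations are $a,b\in\Delta$, and we assume $a\ne b$. The strategies are reports $x,y\in\Delta$. If Alice receives the fraction $w_j$ of item $j$ and Bob the rest, their utilities are $a\cdot w$ and $b\cdot(\one-w)$. A profile is an \emph{$\epsilon$-Nash equilibrium} if neither player can gain more than $\epsilon$ by changing her report, and a \emph{pure equilibrium} if this holds for $\epsilon=0$.

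The players have \emph{entitlements} $e_A,e_B>0$ with $e_A+e_B=1$; classically both are $1/2$. We describe an allocation by its difference $z=w-e_A\one$ from the split of every item by entitlement. Thus $z$ ranges over $Z=[-e_A,e_B]^m$, and the players' \emph{gains} over that split are
\[
G_A(z)=a\cdot z,\qquad G_B(z)=-b\cdot z .
\]
With equal entitlements, $z$ is envy-free exactly when both gains are nonnegative.

Since $a\neq b$, some allocation makes both gains positive. The \emph{Nash gains} $(G_A^*,G_B^*)$ are the unique feasible pair of positive gains that maximizes
\[
G_A^{\,e_B}\,G_B^{\,e_A}.
\]
Each player's exponent is the other's entitlement. For equal entitlements this is the usual Nash bargaining solution. With $\|\cdot\|$ the $\ell_1$ norm, we also set
\begin{equation}\label{eq:pstar}
p^*=\frac{a/G_A^*+b/G_B^*}{\|a/G_A^*+b/G_B^*\|}.
\end{equation}

\subsection{The Procedure and Its Smoothings}

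We use the description of Adjusted Winner from~\cite{ABFF}, extended to entitlements. The items are sorted by decreasing ratio $x_j/y_j$. Alice receives an initial part of the list, possibly ending with a fraction of an item, and Bob receives the rest. The boundary is placed so that the allocation is \emph{equitable}, meaning $x\cdot w/e_A=y\cdot(\one-w)/e_B$. Equivalently,
\begin{equation}\label{eq:equit}
e_B\,x\cdot z=-e_A\,y\cdot z .
\end{equation}
Allocations ordered in this way are Pareto optimal for the reports. Hence the outcome maximizes $\min\{e_B\,x\cdot z,\,-e_A\,y\cdot z\}$ over $Z$.

In effect, the procedure assigns item $j$ by the sign of a weighted difference of $x_j$ and $y_j$. Our first smoothing replaces the sign by a steep sigmoid. Throughout, $\sigma>0$ is the scale of the smoothing, and $\mu$ stands for $1-\lambda$.

\begin{definition}[Smooth tie-breaking]\label{def:smooth}
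Let $\Phi$ be a distribution function with $\Phi(0)=e_A$, whose density $\varphi$ is positive, continuously differentiable, and log-concave on $\mathbb R$. Alice receives
\[
w_j=\Phi\left(\frac{\lambda e_Bx_j-\mu e_Ay_j}{\sigma}\right),
\]
where $\lambda\in(0,1)$ is chosen so that \eqref{eq:equit} holds.
\end{definition}

Normal and logistic distributions qualify. Each $z_j$ is strictly increasing in $\lambda$, negative at $\lambda=0$, and positive at $\lambda=1$, so exactly one $\lambda$ works. Unlike the informed tie-breaking of~\cite{ABFF}, the rule uses nothing but the reports.

For the second smoothing, let the entitlements be equal. The classical procedure then gives both players the same \emph{declared gain}
\[
g(x,y)=\max_{z\in Z}\min\{x\cdot z,\,-y\cdot z\}.
\]
This function is continuous on the closure of $\Delta\times\Delta$, nonnegative, and zero exactly when $x=y$.

\begin{definition}[Risk of breakdown]
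Let $s:[0,\infty)\to[0,1)$ be concave and continuously differentiable, with $s(0)=0$, $s'>0$, and $s(r)\to1$ as $r\to\infty$. Classical Adjusted Winner is run with any deterministic tie-breaking rule. Its outcome stands with probability $s(g(x,y)/\sigma)$. Otherwise every item is split equally.
\end{definition}

One can think of a mediator who departs from the equal split only if the declared benefit exceeds a small random threshold. The players maximize their expected gains.

\section{Characterizations}\label{sec:char}

We first describe what the classical procedure can produce, and then what a player can obtain after smoothing. We state results for Alice; those for Bob are symmetric.

With equal entitlements, define for $y\in\Delta$ and $|g|\le1/2$
\[
f_y(g)=\max\{a\cdot z:\ z\in Z,\ y\cdot z=-g\}.
\]
This is a fractional knapsack problem, solved by ordering the items by $a_j/y_j$. The value is continuous in $(y,g)$. As a function of $g$ it is concave and piecewise linear, with slopes among the numbers $-a_j/y_j$. In the classical procedure, a report $x$ gives Alice a gain of at most $f_y(g(x,y))\le f_y(0)$.

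The following is a version, for our setting, of an observation of Sobel~\cite{Sobel}.

\begin{proposition}\label{prop:folk}
Let the entitlements be equal, and let $(G_A,G_B)$ be the gains of any envy-free and Pareto optimal allocation. For every $\epsilon>0$, classical Adjusted Winner has an $\epsilon$-Nash equilibrium with gains within $\epsilon$ of $(G_A,G_B)$.
\end{proposition}

\begin{proof}
Let $p=(G_Ba+G_Ab)/(G_A+G_B)$. An allocation satisfies $p\cdot z=0$ exactly when its gains are a multiple of $(G_A,G_B)$. By Pareto optimality the largest feasible multiple is $1$, so $f_p(0)=G_A$.

Take distinct $x,y$ near $p$ on the segment $[a,b]$, with $x$ closer to $a$. The ratios $x_j/y_j$ are ordered like $a_j/b_j$, so the outcome is Pareto optimal for the true valuations. As $x,y\to p$, every limit $z$ of the outcomes is ordered in the same way and has $p\cdot z=0$. Its gains are therefore $(G_A,G_B)$. A deviation gives Alice at most $f_y(0)$, which tends to $G_A$, and likewise for Bob.
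\end{proof}

\subsection{Regularized Arbitration}\label{sec:reg}

Smooth tie-breaking is easiest to analyze in a more general model. A \emph{bargaining problem} consists of a compact convex set $Z\subset\mathbb R^m$ with the disagreement outcome $0$ in its interior, any norm $\|\cdot\|$, and unit vectors $a,b$. The gains are $G_A(z)=a\cdot z$ and $G_B(z)=-b\cdot z$, and the reports $x,y$ are arbitrary unit vectors. We require:
\begin{description}
\item[(A1)] Some outcome $z^\circ$ gives both players a positive gain.
\item[(A2)] No outcome maximizes both gains.
\end{description}
By (A2) we have $a\ne-b$, so no convex combination of $a$ and $b$ is zero. The Nash gains and $p^*$ are defined as in Section~\ref{sec:back}.

\begin{lemma}\label{lem:nash}
Every outcome satisfies $e_BG_A/G_A^*+e_AG_B/G_B^*\le1$. Conversely, let $\alpha,\beta\ge0$ be not both zero. If $z$ maximizes $e_B\alpha G_A+e_A\beta G_B$ over $Z$ and $\alpha G_A(z)=\beta G_B(z)$, then $z$ has the Nash gains and $(\alpha,\beta)$ is proportional to $(1/G_A^*,1/G_B^*)$.
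\end{lemma}

\begin{proof}
The first claim is the first-order condition for the Nash gains. For the second, let $t=\alpha G_A(z)=\beta G_B(z)$. The maximum equals $t$, so $t>0$ by (A1). Dividing by $t$ gives $e_BG_A(z')/G_A(z)+e_AG_B(z')/G_B(z)\le1$ for all $z'\in Z$. Now apply the weighted inequality of arithmetic and geometric means.
\end{proof}

\begin{definition}
A \emph{penalty} is a continuous convex function $R$ on $Z$ with $R(0)=0$ and $\nabla R(0)=0$. On the interior of $Z$ it must be twice continuously differentiable with positive definite Hessian. Setting
\[
H(z)=z\cdot\nabla R(z),\qquad K(z)=H(z)-R(z),
\]
we also require that $H$ tends to infinity at the boundary of $Z$ and that $K$ is strictly convex. \emph{Regularized arbitration} selects the $z\in Z$ that maximizes
\begin{equation}\label{eq:rule}
\min\{e_B\,x\cdot z,\ -e_A\,y\cdot z\}-\sigma R(z).
\end{equation}
\end{definition}

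The functions $R$, $K$, and $H=K+R$ are convex and nonnegative, and $\nabla K(z)=\nabla^2R(z)\,z$. Let $\bar R=\max_ZR$. Convexity gives $\nabla R(z)\cdot z'\le H(z)+\bar R$ for all $z'\in Z$. Since $Z$ contains a ball around $0$, there is a constant $C_0$ such that
\begin{equation}\label{eq:grad}
\|\nabla R(z)\|\le C_0\,(H(z)+\bar R).
\end{equation}

\begin{lemma}\label{lem:outcome}
The maximizer of \eqref{eq:rule} is unique and interior. An interior point $z$ is the maximizer if and only if, for some $\lambda\in[0,1]$,
\begin{equation}\label{eq:kkt}
\lambda e_Bx-\mu e_Ay=\sigma\nabla R(z)\qquad\text{and}\qquad\min\{e_B\,x\cdot z,\ -e_A\,y\cdot z\}=\sigma H(z).
\end{equation}
In that case $|\lambda-e_A|\le\|\sigma\nabla R(z)\|$. If $0<\lambda<1$, both terms of the minimum equal $\sigma H(z)$.
\end{lemma}

\begin{proof}
For $z$ on the boundary, $\frac{d}{dr}R(rz)=H(rz)/r\to\infty$ as $r\uparrow1$, so $z$ is not optimal. Uniqueness follows from the strict convexity of $R$ in the interior. An interior point is optimal exactly when the first equation holds with weights $\lambda,\mu$ supported on the terms that attain the minimum. Multiplying that equation by $z$ shows that the condition on the weights is equivalent to the second equation. Finally, $\lambda e_B-\mu e_A=\lambda-e_A$, so the bound on $\lambda$ is the triangle inequality.
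\end{proof}

In particular, the outcome is continuous in the reports, and a truthful player never has a negative gain. We have two examples in mind.

\medskip\noindent\textbf{\emph{Smooth tie-breaking.}}
Take $Z=[-e_A,e_B]^m$ with the $\ell_1$ norm, and let
\[
R(z)=\sum_j\int_{e_A}^{e_A+z_j}\Phi^{-1}(u)\,du .
\]
This is continuous on $Z$, because a log-concave density has a finite mean. Moreover $H(z)=\sum_jz_j\Phi^{-1}(w_j)$ tends to infinity at the boundary. The function $I=\varphi\circ\Phi^{-1}$ is concave, since $I'=(\varphi'/\varphi)\circ\Phi^{-1}$. The Hessians of $R$ and $K$ are diagonal, and
\begin{equation}\label{eq:curv}
\partial_j^2R=\frac1{I(w_j)},\qquad
\partial_jK=\frac{z_j}{I(w_j)},\qquad
\partial_j^2K=\frac{I(w_j)-z_jI'(w_j)}{I(w_j)^2}\ge\frac{I(e_A)}{I(w_j)^2}.
\end{equation}
So $R$ is a penalty. By Lemma~\ref{lem:outcome}, Definition~\ref{def:smooth} is regularized arbitration with the reports restricted to $\Delta$. It follows from \eqref{eq:rule} that on truthful reports its utilities are within $O(\sigma)$ of those of Adjusted Winner.

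\medskip\noindent\textbf{\emph{Lotteries.}}
Take finitely many alternatives and a disagreement lottery $\pi$ of full support. Let $Z$ consist of the differences $\ell-\pi$ over all lotteries $\ell$, viewed in the space of vectors with sum zero. Utility functions matter only up to constants, and can be normed by their range. The relative entropy $R=\sum_k\ell_k\log(\ell_k/\pi_k)$ is a penalty, with $K=\sum_k\pi_k\log(\pi_k/\ell_k)$. The alternatives may, for instance, be allocations of indivisible items for which the players have non-additive values.

\subsection{What a Player Can Obtain}

By \eqref{eq:kkt}, every outcome that Alice can obtain against $y$ satisfies
\begin{equation}\label{eq:budget}
e_A\,y\cdot z+\sigma H(z)\le0 .
\end{equation}
This is a budget constraint in which Bob's report sets the prices and $\sigma H$ is a fee. Bob faces the same fee, and this will tie the two players' first-order conditions together. The next lemma says that Alice can choose freely on her budget surface wherever $\sigma\nabla R$ is small.

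\begin{lemma}\label{lem:attain}
Let $z$ be an interior point that satisfies \eqref{eq:budget} with equality, and let $v=\sigma\nabla R(z)$. If $\|v\|<\min\{e_A,e_B\}$, then Alice obtains $z$ with the report $x=(v+\mu e_Ay)/(\lambda e_B)$, for some $\lambda\in(0,1)$ with $|\lambda-e_A|\le\|v\|$.
\end{lemma}

\begin{proof}
The function $\|v+\mu e_Ay\|-\lambda e_B$ is positive at $\lambda=0$ and negative at $\lambda=1$. At a zero, $x$ is a unit vector and $\lambda e_B\,x\cdot z=\sigma H(z)-\mu\sigma H(z)=\lambda\sigma H(z)$. Hence \eqref{eq:kkt} holds.
\end{proof}

We also need a cruder guarantee that holds against every report. As in~\cite{ABFF}, Alice obtains it by modifying her opponent's report.

\begin{lemma}\label{lem:secure}
Let $z'\in Z$ satisfy $\gamma:=-e_A\,y\cdot z'>0$. Some report that is a nonnegative combination of $a$ and $y$ gives Alice a gain of at least $a\cdot z'-\sigma\bar R\max\{1/e_B,\ a\cdot z'/\gamma\}$.
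\end{lemma}

\begin{proof}
By \eqref{eq:rule}, the outcome $z$ of any report $x$ satisfies
\[
\min\{e_B\,x\cdot z,\ -e_A\,y\cdot z\}\ge\min\{e_B\,x\cdot z',\ \gamma\}-\sigma\bar R .
\]
If $e_B\,a\cdot z'\le\gamma$, the truthful report suffices. Otherwise, let $x_\tau=\tau a+(1-\tau)y$. The function $e_B\,x_\tau\cdot z'-\gamma\|x_\tau\|$ is negative at $\tau=0$ and positive at $\tau=1$. Fix a zero $\tau$, and let $x=x_\tau/\|x_\tau\|$, or $x=a$ if $x_\tau=0$. In both cases $e_B\,x\cdot z'\ge\gamma$. With $c=\|x_\tau\|/e_B+(1-\tau)/e_A$, we get
\[
\tau\,a\cdot z=\|x_\tau\|\,x\cdot z-(1-\tau)\,y\cdot z\ge c\,(\gamma-\sigma\bar R),\qquad \tau\,a\cdot z'=c\,\gamma .
\]
Thus $a\cdot z\ge(1-\sigma\bar R/\gamma)\,a\cdot z'$.
\end{proof}

\section{Equilibrium Existence and Selection}

We treat general bargaining problems first, and then the two smoothings of Adjusted Winner. How small $\sigma$ must be may depend on the instance and on the smoothing.

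\subsection{General Bargaining Problems}

\begin{theorem}\label{thm:general}
Fix a bargaining problem satisfying (A1) and (A2), entitlements, and a penalty. Regularized arbitration has a pure equilibrium for all sufficiently small $\sigma$. Along every sequence of pure equilibria with $\sigma\to0$, the gains converge to the Nash gains and both reports converge to $p^*$.
\end{theorem}

\begin{proof}[Proof of convergence]
Let $(x_k,y_k)$ be equilibria for scales $\sigma_k\to0$, with outcomes $z_k$ and weights $\lambda_k$ as in \eqref{eq:kkt}. By compactness, it suffices to treat a subsequence along which $(x_k,y_k,z_k)\to(x,y,z)$.

\medskip\noindent\textbf{\emph{Step 1: the limit is competitive.}}
If $y\cdot z'<0$, then Lemma~\ref{lem:secure} gives $a\cdot z_k\ge a\cdot z'-O(\sigma_k)$. Since $0$ is interior, such points $z'$ are dense among the outcomes with $y\cdot z'\le0$. Hence, for $z'\in Z$,
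\begin{equation}\label{eq:walras}
y\cdot z'\le0\ \Longrightarrow\ G_A(z')\le G_A(z),\qquad
x\cdot z'\ge0\ \Longrightarrow\ G_B(z')\le G_B(z).
\end{equation}

\noindent\textbf{\emph{Step 2: the reports merge.}}
The fee $\sigma_kH(z_k)$ converges to $\min\{e_B\,x\cdot z,-e_A\,y\cdot z\}$. Suppose that this limit is positive. Then by \eqref{eq:walras}, $z$ is a local, and hence global, maximizer of both gains, contrary to (A2). So the fee tends to $0$, and $\sigma_k\nabla R(z_k)\to0$ by \eqref{eq:grad}. Lemma~\ref{lem:outcome} now gives $\lambda_k\to e_A$ and $x=y$. Call this common limit $p$. One of the two implications in \eqref{eq:walras} applies to $z^\circ$, so $z\ne0$.

\medskip\noindent\textbf{\emph{Step 3: first-order conditions.}}
Let $k$ be large. Then $0<\lambda_k<1$, so $z_k$ lies on Alice's budget surface. By Lemma~\ref{lem:attain} she can obtain every nearby point of that surface, so $z_k$ is a local maximizer of $G_A$ on it. The gradient of the constraint is $n_k=e_Ay_k+\sigma_k\nabla H(z_k)$, and
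\[
n_k\cdot z_k=\sigma_k\bigl(\nabla H(z_k)\cdot z_k-H(z_k)\bigr)=\sigma_k\,z_k\cdot\nabla^2R(z_k)\,z_k=:t_k>0 .
\]
In particular $n_k\ne0$. By the Lagrange multiplier rule, $a$ is a nonzero multiple of $n_k$. Truthful reporting guarantees a nonnegative gain, so $a\cdot z_k\ge0$ and the multiple is positive. The same argument applies to Bob, \emph{with the same number $t_k$}. Thus there are $\alpha_k,\beta_k>0$ such that
\begin{equation}\label{eq:foc}
\alpha_ka-e_Ay_k=\sigma_k\nabla H(z_k)=e_Bx_k-\beta_kb,\qquad
\alpha_kG_A(z_k)=t_k=\beta_kG_B(z_k).
\end{equation}

\noindent\textbf{\emph{Step 4: the limit is the Nash solution.}}
Equate the two expressions for $\sigma_k\nabla H(z_k)$. Also average them with weights $\mu_k$ and $\lambda_k$, and subtract the first equation of \eqref{eq:kkt}. This gives
\begin{equation}\label{eq:foc2}
\alpha_ka+\beta_kb=e_Bx_k+e_Ay_k,\qquad
\mu_k\alpha_ka-\lambda_k\beta_kb=\sigma_k\nabla K(z_k).
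\end{equation}
The first vector tends to the unit vector $p$, so $\alpha_k+\beta_k\ge1-o(1)$. Pass to a subsequence along which $(\alpha_k,\beta_k)/(\alpha_k+\beta_k)\to(\alpha,\beta)$. Since $K$ is convex and nonnegative, every interior $z'$ satisfies
\[
(\mu_k\alpha_ka-\lambda_k\beta_kb)\cdot(z'-z_k)\le\sigma_kK(z').
\]
Dividing by $\alpha_k+\beta_k$ and taking limits shows that $z$ maximizes $e_B\alpha G_A+e_A\beta G_B$ over $Z$. By \eqref{eq:foc}, $\alpha G_A(z)=\beta G_B(z)$. Lemma~\ref{lem:nash} shows that $z$ has the Nash gains. Finally, $p$ is the unit vector in the direction of $\alpha a+\beta b$, which is $p^*$.
\end{proof}

\begin{proof}[Proof of existence]
We solve the conditions above backwards. For $t>0$ and $\lambda\in(0,1)$, let $N_\lambda=\mu\log G_A+\lambda\log G_B$. Let $z=z(t,\lambda)$ maximize $tN_\lambda-\sigma K$ over the interior outcomes with positive gains. This objective is strictly concave and tends to $-\infty$ at the boundary of its domain. So $z(t,\lambda)$ exists, is unique, and is continuous. Put
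\[
\alpha=t/G_A(z),\qquad\beta=t/G_B(z),\qquad d=\alpha a+\beta b,\qquad v=\sigma\nabla R(z).
\]
Then $d\cdot z=0$, and optimality says that
\begin{equation}\label{eq:path}
\mu\alpha a-\lambda\beta b=\sigma\nabla K(z).
\end{equation}
Define $x$ and $y$ by
\begin{equation}\label{eq:reports}
e_Bx=\mu d+v,\qquad e_Ay=\lambda d-v .
\end{equation}

We claim that if $x$ and $y$ are unit vectors, then they form an equilibrium. They satisfy \eqref{eq:kkt}, with both terms of the minimum equal to $\sigma H(z)$, so their outcome is $z$. By \eqref{eq:path}, $\alpha a-e_Ay=\sigma\nabla H(z)$. If Alice deviates and obtains $z'$, then \eqref{eq:budget} and the convexity of $H$ give
\[
-e_A\,y\cdot z'\ \ge\ \sigma H(z')\ \ge\ -e_A\,y\cdot z+(\alpha a-e_Ay)\cdot(z'-z).
\]
Hence $a\cdot z'\le a\cdot z$. The argument for Bob uses $e_Bx-\beta b=\sigma\nabla H(z)$.

It remains to choose $(t,\lambda)$ so that both norms are $1$. Let $\Lambda=[e_A/2,(1+e_A)/2]$. Let $S$ be the set of outcomes with positive gains at which $N_\lambda\ge\max N_\lambda-1$ for some $\lambda\in\Lambda$. On $S$ both gains are bounded away from zero. So there are constants $0<c\le C$ with
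\[
c\le\|a/G_A+b/G_B\|\le C\quad\text{on }S.
\]
Consider the rectangle $Q=[1/(2C),\,2/c]\times\Lambda$. Let $z_\lambda$ maximize $N_\lambda$ over $Z$. Comparing $z=z(t,\lambda)$ with $rz_\lambda$, for any $r\in(0,1)$, gives
\[
t\,\bigl(N_\lambda(z_\lambda)-N_\lambda(z)\bigr)+\sigma K(z)\le t\log(1/r)+\sigma\max_{rZ}K .
\]
Both terms on the left are nonnegative, and $r$ is arbitrary. So both tend to $0$ as $\sigma\to0$, uniformly on $Q$. Consequently $z\in S$ for small $\sigma$, and $v\to0$ uniformly by \eqref{eq:grad}. Therefore
\begin{align*}
\|\mu d+v\|+\|\lambda d-v\|-1&=\|d\|-1+o(1),\\
e_B\|\lambda d-v\|-e_A\|\mu d+v\|&=(\lambda-e_A)\|d\|+o(1),
\end{align*}
where $ct\le\|d\|\le Ct$. For small $\sigma$, the first function has opposite signs on the two sides of $Q$ where $t$ is extreme. The second has opposite signs on the two sides where $\lambda$ is extreme. By the Poincar\'e--Miranda theorem, two continuous functions with this property have a common zero in $Q$. At that point $\|x\|=\|y\|=1$.
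\end{proof}

\subsection{Smooth Tie-Breaking}

For Adjusted Winner we must respect the restriction to positive reports. We can also prove uniqueness.

\begin{theorem}\label{thm:smooth}
Let $a\ne b$ in $\Delta$, with any entitlements. For all sufficiently small $\sigma$, Adjusted Winner with smooth tie-breaking has exactly one pure equilibrium. As $\sigma\to0$, its gains converge to the Nash gains, and both reports converge to
\[
p^*=\frac{G_B^*\,a+G_A^*\,b}{G_A^*+G_B^*}.
\]
\end{theorem}

\begin{proof}
Condition (A1) holds since $a\ne b$, and (A2) holds since each player's only best outcome is to receive everything. The equilibria of Theorem~\ref{thm:general} converge to $p^*\in\Delta$. So for small $\sigma$ they consist of positive reports, and they remain equilibria when the reports are restricted to $\Delta$.

Now take any sequence of equilibria of the restricted game with $\sigma\to0$. The deviations of Lemma~\ref{lem:secure} are positive, so Steps 1 and 2 apply, and $p\cdot z=0$. If $p_j=0$ for some $j$, then \eqref{eq:walras} forces each player to receive all of item $j$, which is impossible. So $p\in\Delta$. The deviations of Lemma~\ref{lem:attain} are then positive when $v$ is small, and Steps 3 and 4 apply as well. This proves convergence.

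For uniqueness, let $\sigma$ be small. Every equilibrium then satisfies \eqref{eq:foc} and \eqref{eq:foc2}. So its outcome is $z(t,\lambda)$ for its own values of $t$ and $\lambda$, and by \eqref{eq:kkt} its reports are given by \eqref{eq:reports}. Summing coordinates in \eqref{eq:foc2} and \eqref{eq:kkt} gives $\alpha+\beta=1$ and $\lambda-e_A=\one\cdot v$. Thus $(t,\lambda)$ is a fixed point of
\[
\Psi(t,\lambda)=\left(\frac{G_AG_B}{G_A+G_B},\ e_A+\one\cdot v\right),
\]
where the right side is evaluated at $z(t,\lambda)$. By convergence, $(t,\lambda)$ lies in the rectangle $Q$. We show that $\Psi$ has at most one fixed point there. All the estimates below are uniform on $Q$.

By \eqref{eq:curv} and the implicit function theorem, $z(t,\lambda)$ is continuously differentiable. Write a dot for the derivative in $t$ or in $\lambda$. Put $P_A=t\mu$, $P_B=t\lambda$, $\rho_A=\dot G_A/G_A$, and $\rho_B=\dot G_B/G_B$. Differentiating \eqref{eq:path} and multiplying by $\dot z$ gives
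\begin{equation}\label{eq:energy}
\sigma\,\dot z\cdot\nabla^2K(z)\,\dot z+P_A\rho_A^2+P_B\rho_B^2=\dot P_A\rho_A+\dot P_B\rho_B .
\end{equation}
Since $P_A$ and $P_B$ are bounded away from zero, $\rho_A$, $\rho_B$, and the first term are all $O(1)$. By \eqref{eq:curv}, $\dot v_j=\sigma\dot z_j/I(w_j)$, and the first term is at least $I(e_A)\sum_j\dot v_j^2/\sigma$. Hence $\dot v=O(\sqrt\sigma)$.

For the derivative in $t$, equation \eqref{eq:path} shows that the right side of \eqref{eq:energy} equals
\[
\sigma\nabla K(z)\cdot\dot z/t=z\cdot\dot v/t=O(\sqrt\sigma).
\]
In that direction, therefore, $\rho_A$ and $\rho_B$ are $o(1)$. So the differences $\delta_t,\delta_\lambda$ between two fixed points in $Q$ satisfy
\[
|\delta_t|\le o(1)\,|\delta_t|+O(1)\,|\delta_\lambda|,\qquad|\delta_\lambda|\le o(1)\,(|\delta_t|+|\delta_\lambda|).
\]
For small $\sigma$, both differences are zero.
\end{proof}

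\subsection{Risk of Breakdown}

In this subsection the entitlements are equal. By the \emph{outcome} we mean the allocation computed by the classical procedure. Alice's expected gain is $s(g/\sigma)\,G_A$, where $g$ is the declared gain. For $g>0$ we write
\[
\eta=\frac{s'(g/\sigma)}{\sigma\,s(g/\sigma)}
\]
for the derivative of $\log s(g/\sigma)$.

\begin{lemma}\label{lem:mix}
Let $y\ne a$. As $x$ moves along the segment from $y$ to $a$, the declared gain $g=g(x,y)$ increases strictly from $0$ to $g(a,y)$. For $x\ne y$, the outcome gives Alice $G_A=f_y(g)\ge g$.
\end{lemma}

\begin{proof}
Let $x=\tau a+(1-\tau)y$ with $0<\tau\le1$. The ratios $x_j/y_j$ have the same order and the same ties as $a_j/y_j$, so $G_A=f_y(g)$. Then $g=x\cdot z=\tau f_y(g)-(1-\tau)g$, that is, $f_y(g)/g=2/\tau-1\ge1$. The left side is strictly decreasing in $g$ wherever it is positive.
\end{proof}

\begin{theorem}\label{thm:break}
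Let $a\ne b$ in $\Delta$, with equal entitlements. Along every sequence of pure equilibria of Adjusted Winner with a risk of breakdown and $\sigma\to0$, the expected gains converge to the Nash gains.
\end{theorem}

\begin{proof}
Let $(x_k,y_k)$ be equilibria with outcomes $z_k$ and declared gains $g_k$. We may assume that $(x_k,y_k,z_k)\to(x,y,z)$. We have $g_k>0$: under identical reports both expected gains are zero, and at least one player would profit from telling the truth. Truthful reporting guarantees a nonnegative expected gain, so Alice's expected gain $U_k$ satisfies $0\le U_k\le G_A(z_k)$.

Suppose that $y\cdot z'<0<a\cdot z'$, and fix a positive $\gamma<\min\{a\cdot z',-y\cdot z'\}$. For large $k$ we have $g(a,y_k)\ge\gamma$ and $f_{y_k}(\gamma)\ge a\cdot z'$. By Lemma~\ref{lem:mix}, $U_k\ge s(\gamma/\sigma_k)\,a\cdot z'$. By density, $\liminf U_k\ge G_A(z')$ whenever $y\cdot z'\le0$. This proves \eqref{eq:walras}, and taking $z'=z$ shows that $U_k\to G_A(z)$. As in Step 2, it follows that $g_k\to0$, so $x=y=p$. As in Theorem~\ref{thm:smooth}, $p\in\Delta$.

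Next, there is a $\gamma_0>0$ such that, for large $k$, Alice can produce any declared gain $g\in(0,\gamma_0)$ together with the gain $f_{y_k}(g)$. To see this, give the items distinct ranks $r_j\in\{1,\dots,m\}$ in increasing order of $a_j/(y_k)_j$. Consider the reports with coordinates $(y_k)_j\,(1+\tau(r_j-y_k\cdot r))$, for $0<\tau\le1/m$. They lie in $\Delta$ and induce the required order. Their declared gain is continuous in $\tau$ and tends to $0$ with $\tau$. At $\tau=1/m$ it is bounded away from $0$, since $y_k\to p\in\Delta$.

So $G_A(z_k)=f_{y_k}(g_k)$, and $g_k$ is a local maximizer of $s(g/\sigma_k)f_{y_k}(g)$. Taking one-sided derivatives shows that $-\eta_kG_A(z_k)$ is a supergradient of $f_{y_k}$ at $g_k$. Hence $\alpha_k=1/(\eta_kG_A(z_k))$ stays between two positive constants, and $z_k$ maximizes $(\alpha_ka-y_k)\cdot z'$ over $Z$. Likewise $z_k$ maximizes $(x_k-\beta_kb)\cdot z'$, where $\beta_k=1/(\eta_kG_B(z_k))$.

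Add the two objectives and pass to a subsequence along which $(\alpha_k,\beta_k)\to(\alpha,\beta)$. Then $z$ maximizes $\alpha G_A+\beta G_B$, and $\alpha G_A(z)=\beta G_B(z)$. Lemma~\ref{lem:nash} completes the proof.
\end{proof}

The authors of~\cite{ABFF} point out that their equilibria require each player to know the other's valuation. We now give a process that needs no such knowledge.

\begin{definition}[Direct replies]
Alice's \emph{direct reply} $A(y)$ is the report on the segment $[y,a]$ that maximizes her expected gain against $y$. Bob's direct reply $B(x)\in[x,b]$ is defined in the same way.
\end{definition}

We have $A(a)=a$. For $y\ne a$, Lemma~\ref{lem:mix} shows that Alice maximizes $s(g/\sigma)f_y(g)$ over $0<g\le g(a,y)$. This function is strictly log-concave, so $A(y)$ is unique and differs from $y$. The map $A$ is continuous: away from $a$ by the maximum theorem, and at $a$ because $A(y)\in[y,a]$. If the optimal $g$ is less than $g(a,y)$, then by log-concavity $A(y)$ is a best response among \emph{all} reports.

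The steps are uniformly short. Indeed, if the optimal $g$ exceeds $\sqrt\sigma$, then $f_y(g)\ge s(1/\sqrt\sigma)f_y(\sqrt\sigma)$, and so
\[
(g-\sqrt\sigma)\min_ja_j\le f_y(\sqrt\sigma)-f_y(g)\le1-s(1/\sqrt\sigma).
\]
Thus the optimal $g$, and with it $\|A(y)-y\|$, tends to $0$ as $\sigma\to0$, uniformly in $y$.

The map $T=B\circ A$ sends the segment $[a,b]$ to itself. Identify the point $\theta a+(1-\theta)b$ with $\theta\in[0,1]$, so that $p^*$ corresponds to $\theta^*=G_B^*/(G_A^*+G_B^*)\in(0,1)$.

\begin{lemma}\label{lem:drift}
Fix $\delta>0$. For all sufficiently small $\sigma$, we have $T(\theta)>\theta$ when $\theta\le\theta^*-\delta$, and $T(\theta)<\theta$ when $\theta\ge\theta^*+\delta$.
\end{lemma}

\begin{proof}
Since $B(a)\ne a$, we have $T(1)<1$. Let $y$ correspond to some $\theta<1$, let $x=A(y)$, and let $z$ and $g$ be their outcome and declared gain. The outcome is ordered by $a_j/b_j$. The report $y$ lies in $[x,b]$, so it is one of Bob's options. By Lemma~\ref{lem:mix}, $T(\theta)>\theta$ if he prefers a smaller declared gain, and $T(\theta)<\theta$ if $y\ne b$ and he prefers a larger one.

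Let $i$ be the last item of which Alice holds a positive share, and $j$ the first item of which Bob does. Up to the factor $s(g/\sigma)$, the one-sided derivatives in $g$ of the expected gains are
\[
\begin{array}{lcc}
&\text{left}&\text{right}\\
\text{Alice}&\eta G_A-a_j/y_j&\eta G_A-a_i/y_i\\
\text{Bob}&\eta G_B-b_i/x_i&\eta G_B-b_j/x_j
\end{array}
\]
Both $G_A$ and $G_B$ are positive, by Lemma~\ref{lem:mix}.

Suppose that the claim fails along a sequence with $\sigma\to0$. We may assume that $i,j$ are fixed, that $\theta\to\bar\theta\ne\theta^*$, and that the gains converge to $(\bar G_A,\bar G_B)$. Both reports converge to the point $\bar\theta$. The limit gains are Pareto optimal, and $\bar\theta\,\bar G_A=(1-\bar\theta)\,\bar G_B$ because $g\to0$.

\medskip\noindent\textbf{\emph{Case 1}} ($\bar\theta<\theta^*$).
Here $\bar G_A>G_A^*$ and $\bar G_B<G_B^*$. By Lemma~\ref{lem:nash}, an allocation with the Nash gains gives Alice every item $l$ with $a_l/b_l>G_A^*/G_B^*$. Since she now gains more, she holds part of some other item, so $a_i/b_i\le G_A^*/G_B^*$. Hence $a_i\bar G_B<b_i\bar G_A$.

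As $\bar\theta<1$, eventually $g<g(a,y)$, so Alice's right derivative is nonpositive. Bob's left derivative is then at most $a_iG_B/(y_iG_A)-b_i/x_i$, which is eventually negative. So $T(\theta)>\theta$, a contradiction.

\medskip\noindent\textbf{\emph{Case 2}} ($\bar\theta>\theta^*$).
Symmetrically, $a_j\bar G_B>b_j\bar G_A$. Alice's left derivative is nonnegative. So Bob's right derivative is at least $(a_jG_Bx_j-b_jG_Ay_j)/(G_Ax_jy_j)$, which is eventually positive. Since $y\ne b$, we get $T(\theta)<\theta$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:dyn}
Let $a\ne b$ in $\Delta$, with equal entitlements, and let $\epsilon>0$. For all sufficiently small $\sigma$, Adjusted Winner with a risk of breakdown has the following properties.
\begin{description}
\item[$(i)$] A pure equilibrium exists.
\item[$(ii)$] Suppose that the players alternate direct replies, starting from any report in $\Delta$. From some round on, every report is an exact best response to the previous one and lies within $\epsilon$ of $p^*$, and the expected gains are within $\epsilon$ of the Nash gains.
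\end{description}
\end{theorem}

\begin{proof}
We first examine the replies near $p^*$. Let $y\to p^*$ and $\sigma\to0$. The declared gain of Alice's reply tends to $0$, while $g(a,y)$ does not, so the reply is eventually an exact best response. Her gain from the outcome $z$ tends to $f_{p^*}(0)$, which is $G_A^*$ by the proof of Proposition~\ref{prop:folk}. Since $p^*\cdot z\to0$, Bob's gain tends to $G_B^*$. Her expected gain is at least $s(1/\sqrt\sigma)f_y(\sqrt\sigma)\to G_A^*$, so the probability of breakdown tends to $0$. The same holds for Bob's replies.

Fix a small $\delta>0$. Take $\sigma$ so small that Lemma~\ref{lem:drift} applies and $|T(\theta)-\theta|\le\delta/2$ for all $\theta$. The continuous map $T$ has a fixed point $y$ on the segment, and it lies within $\delta$ of $\theta^*$. Then $(A(y),y)$ is a pure equilibrium, which proves $(i)$.

For $(ii)$, keep $\sigma$ fixed and let $y_0$ be the initial report. All reports lie in the convex hull of $a,b,y_0$, a compact subset of $\Delta$. Each reply moves some fraction $\tau$ of the way towards $a$ or $b$, and so multiplies the distance to $[a,b]$ by at most $1-\tau$. If these fractions had a finite sum, the reports would converge to a common fixed point of $A$ and $B$. There is none, because $a\ne b$. So the distance to $[a,b]$ tends to $0$.

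Let $\theta_n$ be a point of the segment nearest to Bob's $n$th report. By uniform continuity, $\theta_{n+1}=T(\theta_n)+o(1)$ as $n\to\infty$. On the compact set where $|\theta-\theta^*|\ge\delta$, the step $T(\theta)-\theta$ points towards $\theta^*$, and its length is bounded away from zero. Therefore $\theta_n$ eventually comes within $\delta$ of $\theta^*$ and from then on stays within $2\delta$. For $\delta$ and $\sigma$ small enough, the first paragraph gives $(ii)$.
\end{proof}

\section{Efficiency and Fairness of Equilibria}

Let the entitlements be equal. Under either smoothing, the limit outcome is Pareto optimal for the true valuations. Both Nash gains are positive, so for small $\sigma$ every pure equilibrium is exactly envy-free. We now compare the \emph{social welfare} $1+G_A+G_B$ of the limit with the maximum over all allocations.

\begin{theorem}\label{thm:welfare}
Let $a\ne b$ in $\Delta$, with equal entitlements. Under either smoothing, the expected social welfare of the pure equilibria converges, as $\sigma\to0$, to at least $(5+\sqrt5)/8$ times the optimum. The constant is tight.
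\end{theorem}

\begin{proof}
Write $G=G_A^*$ and $G'=G_B^*$. By symmetry, assume $G'\le G\le1/2$. By Lemma~\ref{lem:nash}, every allocation satisfies $G_A/G+G_B/G'\le2$. Applying this to the allocation that gives Bob everything yields $G'\ge G/(1+4G)$. Since $G_A\le1/2$ and $G'\le G$, it also shows that every allocation has welfare at most $3/2+G'(2-1/(2G))$. The ratio of the optimum to the limit welfare is thus at most
\[
\frac{3/2+G'\,(2-1/(2G))}{1+G+G'}\ \le\ \frac{1+8G}{1+6G+4G^2}\ \le\ \frac8{5+\sqrt5}.
\]
The first inequality holds because the left side is nonincreasing in $G'$, as $(2-1/(2G))(1+G)\le3/2$. The second is equivalent to $(8G+1-\sqrt5)^2\ge0$.

For tightness, let $r=(\sqrt5-1)/2$, $a=(1-\epsilon,\epsilon)$, and $b=(r,1-r)$. As $\epsilon\to0$, the Nash solution gives Alice the fraction $(1+1/r)/4$ of the first item and nothing else. Its welfare tends to $5/4$, while the optimum tends to $2-r$. The quotient is $(5+\sqrt5)/8$.
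\end{proof}

For comparison, take $a=(1-\epsilon,\epsilon)$ and $b=(1/2,1/2)$. As $\epsilon\to0$, the truthful outcome has welfare $4/3$ against an optimum of $3/2$, a ratio of $8/9$. With $b=(\epsilon,1-\epsilon)$ instead, as in~\cite{ABFF}, the approximate equilibria of Proposition~\ref{prop:folk} can fall to $3/4$.

\section{Future Work}

Adjusted Winner was designed to equalize the two parties' utilities. Under both of our smoothings, its pure equilibria instead share the gains as Nash proposed. We do not know whether the same holds for mixed equilibria, or whether best responses converge under smooth tie-breaking. The players of Theorem~\ref{thm:dyn} are myopic, and forward-looking players with private valuations may behave differently. Finally, our argument rests on two players facing one common fee, and it would be interesting to learn which allocations smoothing selects when there are three or more.

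\end{document}
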